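# On the Least Bias in Nonparametric Residual Variance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how far the bias of a residual variance estimator can be reduced, and at what cost in variance. The sample consists of $M$ iid observations with bounded outputs and an arbitrary input distribution. The regression function is Hölder of order $\gamma<n/2$, either on the cube $[0,1]^n$ or, when $\gamma\le1$, on a metric space with packing numbers of order $\epsilon^{-n}$. For every $v$ above a constant multiple of $1/M$, we show that the least worst-case bias among estimators with variance at most $v$ is of exact order $(M\min\{M,\log(Mv)\})^{-2\gamma/n}$. In particular, for Lipschitz functions and $n>2$, the bias $M^{-2/n}$ is optimal at variance $O(1/M)$, the bias $M^{-3/n}$ costs variance $\exp(\Theta(\sqrt M))$, and $M^{-4/n}$ is the order of the least bias that any estimator can have.

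**Keywords** Residual variance · Bias–variance trade-off · Lower bound · Nearest neighbor · Polynomial approximation

## 1 Introduction

The residual variance is the smallest mean squared error with which an output can be predicted from an input. Nearest neighbor statistics estimate it without a model for the input distribution or the noise [6,7,16,17]. Their random fluctuation is small, so in more than a few dimensions their accuracy is limited by the bias.

Liitiäinen, Corona and Lendasse [16] analyze an estimator built from first and second neighbors. For a Hölder exponent $\gamma\le1$ and dimension $n>2\gamma$, they bound its bias by $O(M^{-2\gamma/n})$. For Euclidean data with a density, they bound its variance by $O(1/M)$. They conjecture that regular problems allow the rate $M^{-3/n}$ or even $M^{-4/n}$, and ask how much regularity such rates need. We take up this question for all estimators at once, with guarantees that are uniform over the input distribution, as theirs are. The behavior of their particular estimator at a fixed smooth distribution is a separate matter, which we do not address.

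Earlier optimality results concern the total risk. The rate $M^{-2\gamma/n}+M^{-1/2}$ is optimal on a fixed grid [3]. Under random sampling, faster rates are possible if the input density is smooth [20] or the noise variance is constant [1,8,20,23]. A rough density is known to slow the estimation of an expected conditional covariance, a result attributed to Park (2026) in [26]. A risk bound, however, does not limit the bias of an estimator with a large variance. Nor does it detect a bias below $M^{-1/2}$. Lower bounds on the trade-off itself have been studied in other models [5,9].

Our main result, Theorem 1, gives the trade-off up to constant factors, from variance of order $1/M$ to unrestricted variance. It assumes iid sampling, bounded outputs and $\gamma<n/2$. The orders proved in [16] form one end of the optimal curve. For Lipschitz functions, the most optimistic rate mentioned there, $M^{-4/n}$, forms the other end. The theorem also gives the minimax risk, $M^{-1/2}+(M\log M)^{-2\gamma/n}$.

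Several tools come from earlier work. Combining estimates at different sample sizes is the generalized jackknife [13,21], and extrapolation in the sample size was applied to nearest neighbors in [10]. The treatment of bias as a polynomial approximation error, the use of moment matching priors, and the gain from $M$ to $M\log M$ are familiar from entropy estimation [14,18,25]. Two further steps are needed for our lower bound. A stick-breaking prior makes the matching exact up to the full sample size, which settles the case of unrestricted variance. An inequality that distributes the variance over many blocks then settles all smaller variances.

The problem and the main result are stated in Sect. 2. Section 3 introduces a cyclic notion of neighbors, and Sect. 4 constructs the estimators. The lower bound is proven in Sect. 5. In Sect. 6 we show, for $\gamma\le1$, how the trade-off changes when the input density lies between $1/2$ and $2$.

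## 2 Residual Variance Estimation Under a Variance Constraint

Let $(X_i,Y_i)_{i=1}^M$ be iid with law $P$ on $\mathcal X\times[-1,1]$, where $M\ge6$. The regression function and the residual variance are

$$m(x)=E[Y_1|X_1=x],\qquad V=E[(Y_1-m(X_1))^2].$$

We fix $C_m>0$ and $0<\gamma<n/2$, and write $\theta=2\gamma/n<1$. Two settings are considered.

**(A)** $(\mathcal X,\rho)$ is a metric space of diameter at most one. The largest size $N_{packing}(\epsilon)$ of a set with mutual distances above $\epsilon$ satisfies

$$c_n\epsilon^{-n}\le N_{packing}(\epsilon)\le C_n\epsilon^{-n}\qquad(0<\epsilon<1)$$

for some $c_n,C_n>0$. Moreover, $\gamma\le1$ and $|m(x)-m(y)|\le C_m\rho(x,y)^\gamma$.

**(B)** $\mathcal X=[0,1]^n$ with the maximum norm. With $d=\lceil\gamma\rceil-1$, the partial derivatives of $m$ of orders $1,\dots,d$ are bounded by $C_m$. Those of order $d$ are $(\gamma-d)$-Hölder with constant $C_m$.

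In either setting, $\mathcal P$ is the class of all laws for which some version $m:\mathcal X\to[-1,1]$ satisfies the condition. The input distribution and the conditional variance are unrestricted. The letters $c,C$ denote positive constants that depend only on $n,\gamma,C_m,c_n,C_n$ and may change from line to line.

### 2.1 Problem Statement

An estimator is a function of the sample, possibly randomized, that is integrable under every $P\in\mathcal P$. The least bias at variance level $v$ is

$$B_M(v)=\inf\Big\{\sup_{P\in\mathcal P}|E\hat V-V|\ :\ \sup_{P\in\mathcal P}\operatorname{Var}\hat V\le v\Big\}. \tag{1}$$

The value $v=\infty$ means that there is no constraint.

### 2.2 The Least Bias

**Theorem 1** *In settings (A) and (B), there is a constant $v_0\ge e$ such that, for all $v_0/M\le v\le\infty$,*

$$c\,(M\ell)^{-2\gamma/n}\le B_M(v)\le C\,(M\ell)^{-2\gamma/n},\qquad \ell=\min\{M,\log(Mv)\}. \tag{2}$$

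The upper bound follows from Theorems 2 and 3 with $k=\min\{\lfloor(M-1)/3\rfloor,\lfloor C^{-1}\log(Mv)\rfloor\}$. The lower bound is Theorem 4.

**Corollary 1** *In settings (A) and (B), the following hold as $M\to\infty$.*

1. *The least worst-case bias of any estimator is of order $M^{-4\gamma/n}$.*
2. *For each fixed $t\ge v_0$, $B_M(t/M)$ is of order $M^{-2\gamma/n}$.*
3. *For $0<\alpha<1$, the least worst-case variance among estimators with worst-case bias at most $M^{-(1+\alpha)2\gamma/n}$ is $\exp(\Theta(M^\alpha))$.*
4. *The minimax root mean squared error over $\mathcal P$ is of order $M^{-1/2}+(M\log M)^{-2\gamma/n}$.*

*Proof* The first three claims are read from (2). For the upper bound in the fourth, take $v=v_0/M$ if $\theta\ge1/2$, and $v=(M\log M)^{-2\theta}$ otherwise.

For the lower bound, an estimator with risk at most one has variance at most one, so (2) applies with $v=1$. The term $M^{-1/2}$ comes from symmetric outputs in $\{-1,0,1\}$ that are independent of the input, for which $V$ is a Bernoulli parameter. □

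Two consequences deserve mention. On the cube with $n>4$, a variance $O(1/M)$ is compatible with a uniform bias $O(M^{-3/n})$ exactly when $\gamma\ge3/2$, and with $O(M^{-4/n})$ exactly when $\gamma\ge2$. Allowing a polynomially growing variance does not move these thresholds. For Lipschitz functions in dimension four, the rate $M^{-1/2}$ is attainable, yet no estimator that attains it has a bias $o(M^{-1/2})$ uniformly over $\mathcal P$.

The lower bounds use the following interpolation property.

**(I)** *For every integer $R\ge1$ there are $R$ points of $\mathcal X$ and a number $\delta$, with $cR^{-\theta}\le\delta\le1/4$, such that every assignment of values from $\{0,\pm\sqrt\delta\}$ to these points extends to an admissible $m$.*

To see this, take points separated by $\epsilon=cR^{-1/n}$. Place on them disjoint bumps of height $\sqrt\delta$, a sufficiently small multiple of $\epsilon^\gamma$. In (A), use multiples of $(1-2\rho(\cdot,x_j)/\epsilon)_+$. In (B), use a rescaled smooth bump.

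The model of [16] also permits inputs that are not identically distributed. A version of the known fixed design argument [3] shows why we exclude them.

*Example 1* Let the inputs be the $M$ points given by (I), and let $Y_i\in\{-1,1\}$. If $m=0$, the outputs are fair coins and the residual variance is $1$. If $m(X_i)=\pm\sqrt\delta$ with independent random signs, the outputs are again fair coins, but the residual variance is $1-\delta$. Every estimator therefore has worst-case bias at least $\delta/2\ge cM^{-2\gamma/n}$, whatever its variance.

## 3 Neighbors on a Cycle

In this section we work in setting (A). We arrange the sample on a cycle, so that every point is the neighbor of exactly one point. This removes the effect of heteroscedastic noise. On the real line, such statistics appear in [11,19], and the neighbor graph is modified for the same purpose in [7].

### 3.1 Basic Definition

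Choose $J$ with $2^{nJ}\ge M^2$. For $0\le j\le J$, let $\mathcal A_j$ be a maximal $2^{-j}$-packing. Let $q_J(x)$ be the point of $\mathcal A_J$ nearest to $x$, and let $q_j(x)$ be the point of $\mathcal A_j$ nearest to $q_{j+1}(x)$. Ties are resolved in a fixed order.

The level sets of the maps $q_j$, called cells, form nested partitions. Level $0$ has one cell, and level $j\ge1$ has at most $C_n2^{nj}$. A cell of level $j$ has diameter at most $2^{2-j}$.

Number the cells of level $J$ in the lexicographic order of $(q_0,\dots,q_J)$, and let $\phi(x)$ be the number of the cell containing $x$. Sort the first $a\ge2$ observations by $(\phi(X_i),\xi_i)$, where the $\xi_i$ are independent uniform variables used to break ties. Let $S[i,a]$ be the successor of $i$, with the last point followed by the first, and set

$$D_a=\frac1{2a}\sum_{i=1}^a(Y_i-Y_{S[i,a]})^2. \tag{3}$$

### 3.2 Moment Formula Under a Dimensionality Constraint

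The next lemma shows that the sample size enters the bias only through an explicit kernel. Here and below, we use a consequence of the Efron–Stein inequality [24]: a function of $a$ independent variables that changes by at most $t$ when one variable is replaced has variance at most $at^2/2$.

**Lemma 1** *For every $P\in\mathcal P$ there is a function $\Gamma$ with $0\le\Gamma(h)\le C(h^\theta+M^{-2\theta})$ such that, for $2\le a\le M$,*

$$ED_a=V+\int_0^1\Gamma(h)(a-1)(1-h)^{a-2}\,dh,\qquad \operatorname{Var}D_a\le\frac{13}a. \tag{4}$$

*Proof* Let $G$ be the distribution function of $\phi(X_1)$, and put

$$U_i=(1-\xi_i)G(\phi(X_i)-)+\xi_iG(\phi(X_i)).$$

These variables are independent and uniform, and almost surely they have the same order as the observations. Each cell corresponds to an interval of their values. The variable $H=U_2-U_1\bmod1$ is uniform and independent of $U_1$. Define

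$$\Gamma(h)=\tfrac12E[(m(X_1)-m(X_2))^2\,|\,H=h].$$

The successor map is a permutation without fixed points. Conditioning on the inputs and the $\xi_i$ therefore gives

$$ED_a=V+\tfrac12E[(m(X_1)-m(X_{S[1,a]}))^2].$$

Given the first two observations and $\xi_1,\xi_2$, the event $S[1,a]=2$ has probability $(1-H)^{a-2}$. The formula for $ED_a$ follows by symmetry.

The points $X_1,X_2$ lie in different cells of level $j$ only if the arc from $U_1$ to $U_2$ contains an endpoint of one of the corresponding intervals. Given $H=h$, this has probability at most $C_n2^{nj}h$. Considering the first level that separates the two points, we obtain

$$\Gamma(h)\le C\sum_{j=1}^J2^{-2\gamma j}\min\{1,2^{nj}h\}+C2^{-2\gamma J}\le C(h^\theta+M^{-2\theta}),$$

where we used $2\gamma<n$.

Finally, inserting an output $y$ between $y'$ and $y''$ changes the sum in (3) by $2(y-y')(y-y'')\in[-2,8]$. Replacing one observation thus changes $D_a$ by at most $5/a$, which gives the variance bound. □

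## 4 Bias Reduction by Extrapolation

Both estimators of this section use the Fejér polynomial $F_k(x)=\sum_{l=0}^{k-1}f_lx^l$, defined by

$$F_k(\cos^2t)=\Big(\frac{\sin kt}{k\sin t}\Big)^2=1-\frac2{k^2}\sum_{i,j=1}^k\sin^2((i-j)t).$$

We have $F_k(1)=1$ and, for $0<y\le1$,

$$\Big(1-\frac{(k^2-1)y}3\Big)_+\le F_k(1-y)\le\min\Big\{1,\frac1{k^2y}\Big\},\qquad \sum_l|f_l|\le\frac{9^{k-1}}{k^2}. \tag{5}$$

The lower bound uses $|\sin jt|\le|j||\sin t|$. For the last bound, the Chebyshev recurrence shows that $\sin kt/\sin t$ is a polynomial in $\cos t$ whose absolute coefficients sum to at most $3^{k-1}$.

### 4.1 Metric Spaces

For an integer $1\le k\le(M-1)/3$, put $b=\lfloor(M-1)/(3k)\rfloor\ge M/(6k)$. Define a probability density $\kappa$ on $[0,1]$ and weights $w_l$ by

$$\kappa(x)=\frac{xF_k(x)^3}{\int_0^1tF_k(t)^3\,dt}=\sum_{l=1}^{3k-1}w_l\,l\,x^{l-1}.$$

The weights sum to one. Our estimator is

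$$\hat V_{M,k}=\sum_{l=1}^{3k-1}w_lD_{lb+1}. \tag{6}$$

**Theorem 2** *In setting (A), for every $P\in\mathcal P$,*

$$0\le E\hat V_{M,k}-V\le C(Mk)^{-\theta},\qquad \operatorname{Var}\hat V_{M,k}\le e^{15k}/M.$$

*Proof* By (5), $(1-y)F_k(1-y)^3\ge1-k^2y$. The normalizing integral of $\kappa$ is therefore at least $1/(2k^2)$. Also,

$$\int_0^1yF_k(1-y)^3\,dy\le\int_0^\infty y\min\{1,(k^2y)^{-3}\}\,dy=\frac3{2k^4}.$$

Since $1-x^{1/b}\le b^{-1}\log(1/x)\le(1-x)/(bx)$, it follows that

$$\int_0^1(1-x^{1/b})\kappa(x)\,dx\le\frac3{bk^2}\le\frac{18}{Mk}. \tag{7}$$

The substitution $x=(1-h)^b$ in (4) gives

$$E\hat V_{M,k}-V=\int_0^1\Gamma(1-x^{1/b})\kappa(x)\,dx.$$

The bias bound now follows from Lemma 1, Jensen's inequality and (7).

By (5), $\sum_l|w_l|\le2\cdot3^{6(k-1)}$. The triangle inequality for standard deviations then bounds the variance by $4\cdot3^{12(k-1)}\cdot13/b\le e^{15k}/M$. □

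### 4.2 Smooth Regression Functions

For $\gamma>1$, we replace first differences by the least mean squares algorithm on piecewise polynomials. Its bias is a polynomial in a covariance operator, as in the work of Kong and Valiant [15] on linear models. Running it on short batches keeps the variance small.

**Theorem 3** *In setting (B), for every integer $1\le k\le M/2$ there is an estimator such that, for every $P\in\mathcal P$,*

$$|E\hat V-V|\le C(Mk)^{-\theta},\qquad\operatorname{Var}\hat V\le e^{Ck}/M.$$

*Proof* **Features.** Let $J$ be the least integer with $2^{nJ}\ge Mk$. Let $K=2^{nj_0}$ be the largest power of $2^n$ that does not exceed $\max\{1,(Mk)^{1-\theta}/k^2\}$, and put $A=(Mk)^{1-\theta}/K$. Then

$$K\le M,\qquad 1\le A\le2^nk^2,\qquad A\ge k^2\ \text{ if }K>1. \tag{8}$$

Fix a dyadic cube $Q$ of level $j_0$. For every dyadic subcube of level $j\in\{j_0,\dots,J\}$, take the monomials of degree at most $d$ in its rescaled coordinates, extended by zero outside it. Multiply them by $\sqrt{\omega_j}$, where $\omega_{j_0}=c$ and $\omega_j=c2^{(j-J)(n-2\gamma)/2}$ for $j>j_0$. Collect these functions in a vector $\Phi(x)$. For a small enough $c$, we have $\|\Phi(x)\|\le1$.

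The Taylor polynomials of $m$ at the centers of a cube of level $j$ and of its parent differ by at most $C2^{-\gamma j}$ on the smaller cube. By equivalence of norms on polynomials, the same bound holds for the rescaled coefficients of the difference. Telescoping gives a function $g=\beta^T\Phi$ with

$$\zeta^2:=\sup_Q|m-g|^2\le C(Mk)^{-\theta},\qquad\|\beta\|^2\le C+C\sum_{j=j_0+1}^J\frac{2^{(n-2\gamma)j}}{K\omega_j}\le CA. \tag{9}$$

**The estimator.** In each of the $K$ cubes, divide the observations, in order of index, into batches of size $\lceil M/K\rceil$ and at most one smaller batch. There are at most $2K$ batches in all. By (9), every batch size $N$ satisfies $N\zeta^2\le CA/k$.

Number the observations of a batch $1,\dots,N$. Starting from $\hat\beta_0=0$, put

$$\hat Y_t=\hat\beta_{t-1}^T\Phi(X_t),\qquad e_t=Y_t-\hat Y_t,\qquad\hat\beta_t=\hat\beta_{t-1}+e_t\Phi(X_t).$$

If $N\ge2k$, let $N'=\lfloor N/2\rfloor$, $b=\lfloor N'/k\rfloor$ and

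$$W=\sum_{l=0}^{k-1}\frac{f_l}{N'}\sum_{t=lb+1}^{lb+N'}Y_te_t. \tag{10}$$

If $N<2k$, let $W=0$. The estimator is $\hat V=M^{-1}\sum NW$, where the sum runs over the batches.

We now condition on which cube contains each input. The batches are then independent. A batch in $Q$ is an iid sample from $P$ conditioned on $Q$, whose residual variance we denote by $V_Q$.

**Bias.** Let $T$ be the integral operator with kernel $\Phi(x)^T\Phi(y)$ on $L^2$ of this conditional input law. Then $0\le T\le I$. Taking expectations in the recursion gives $m-(E\hat\beta_t)^T\Phi=(I-T)^tm$, so

$$E[Y_te_t]=V_Q+\langle m,(I-T)^{t-1}m\rangle.$$

For $N\ge2k$, it follows that $EW-V_Q=\langle m,r(T)m\rangle$, where

$$r(\lambda)=F_k((1-\lambda)^b)\,\frac1{N'}\sum_{t=0}^{N'-1}(1-\lambda)^t\in[0,1].$$

The average in this expression is at most $\min\{1,1/(N'\lambda)\}$, and $1-(1-\lambda)^b\ge\frac12\min\{1,b\lambda\}$. Hence (5) gives $\lambda r(\lambda)\le2/(k^2b)\le12/(kN)$.

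With $\Sigma=E[\Phi\Phi^T]$, we have $\langle g,r(T)g\rangle=\beta^T\Sigma r(\Sigma)\beta$. Writing $m=(m-g)+g$, we obtain

$$N|EW-V_Q|\le2N\zeta^2+24\|\beta\|^2/k\le CA/k. \tag{11}$$

A batch with $N<2k$ can occur only if $K>1$. By (8), it also satisfies $N|EW-V_Q|\le2k\le CA/k$. The unconditional mean of $M^{-1}\sum NV_Q$ is $V$, so the bias is at most $CKA/(Mk)=C(Mk)^{-\theta}$.

**Variance.** We use the standard energy inequality for this algorithm (see [4]). Expanding the square gives

$$\|\hat\beta_t\|^2\le\|\hat\beta_{t-1}\|^2+Y_t^2-\hat Y_t^2.$$

Thus $\|\hat\beta_t\|^2\le N$ and $\sum_t\hat Y_t^2\le N$. With $\varepsilon_t=Y_t-m(X_t)$, each inner sum in (10) equals

$$\sum\varepsilon_tY_t-\sum\varepsilon_t\hat Y_t+\sum(m-g)(X_t)e_t+\beta^T(\hat\beta_{lb+N'}-\hat\beta_{lb}).$$

The first term is an iid sum and the second is a sum of martingale differences. Both have variance at most $CN$. The last two terms are bounded in absolute value by $2N\zeta$ and $2\|\beta\|\sqrt N$, and both bounds are at most $Ck\sqrt N$. By (5), $\operatorname{Var}(NW)\le e^{Ck}N$. The conditional variance of $\hat V$ is therefore at most $e^{Ck}/M$.

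The conditional mean depends only on the batch sizes in each cube. Moving one input to another cube changes two of these sizes, counting an absent batch as empty. By (8) and (11), the conditional mean changes by at most $Ck/M$. Its variance is thus at most $Ck^2/M$, which completes the proof. □

## 5 Limits of Bias Reduction

### 5.1 An Inequality for Independent Blocks

Consider $K$ disjoint measurable subsets of $\mathcal X$, called blocks. A *state* of a block is a pair $(\mu,m)$, consisting of a probability measure and a function on the block, with $|m|\le\sqrt\delta\le1/2$.

A choice of states $(\mu_j,m_j)_{j=1}^K$ defines a law $P$. The input has distribution $K^{-1}\sum_j\mu_j$, and the output is $\pm1$ with conditional mean $m_j$ on block $j$. Then

$$V=1-\frac1K\sum_j\int m_j^2\,d\mu_j.$$

Suppose that each block carries two finitely supported priors $\pi_0,\pi_1$ on its states, with the following properties for some integer $L\ge1$ and some $\Delta>0$.

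1. The law of $\mu$ is the same under both priors. Given $\mu$, the functions $m$ and $-m$ have the same law under each prior.
2. For $N\le L$, the law of $N$ iid observations from the block, averaged over the prior, is the same under both priors.
3. The mean of $\int m^2d\mu$ under $\pi_1$ exceeds that under $\pi_0$ by $\delta\Delta$.

**Lemma 2** *Suppose that an estimator has absolute bias at most $\eta$ and variance at most $v$, where $v\ge1/M$, under every law built from states in the supports of these priors. Then*

$$2\eta\ge\delta\big(\Delta-\sqrt{18KvS}\big),\qquad S=\sum_{N>L}\frac{(16M/K)^N}{N!}. \tag{12}$$

*If $L\ge M$, then $2\eta\ge\delta\Delta$ without any condition on the variance.*

The factor $\delta$ multiplies both terms of (12). This lets the lemma detect a bias that is much smaller than the standard deviation.

*Proof* Draw the states of the blocks independently. If $L\ge M$, property 2 shows that the two mixtures give the same law to the sample. This proves the last claim.

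For (12), we may assume $\eta\le1$, so that $|E\hat V|\le2$. Take a sample of Poisson size with mean $2M$. By Chebyshev's inequality, it has at least $M$ points with a probability $q\ge1-2/M\ge1/2$. On this event, let $\tilde V$ be $q^{-1}\hat V$, computed from the first $M$ points. Otherwise, let $\tilde V=0$. Then

$$E\tilde V=E\hat V,\qquad\operatorname{Var}\tilde V\le2v+16/M\le18v.$$

The lists $Z_1,\dots,Z_K$ of observations in the blocks are independent, and their lengths are Poisson with mean $\lambda=2M/K$. By averaging over their interleaving and any randomization, we may take $\tilde V$ to be a function of these lists.

For $0\le u\le1$, draw every state from $\pi_u=(1-u)\pi_0+u\pi_1$. Let $Q_{j,u}$ be the resulting law of $Z_j$, and let $\Psi(u)$ be the resulting mean of $\tilde V$. By property 3,

$$|\Psi(1)-\Psi(0)|\ge\delta\Delta-2\eta. \tag{13}$$

Fix $0<u<1$. Let $g_j(z)$ be the mean of $\tilde V$ when $Z_j=z$ and the other lists have the laws $Q_{i,u}$. Subtract a constant so that $g_j$ vanishes at the empty list. The product rule gives

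$$\Psi'(u)=\sum_j\int g_j\,d(Q_{j,1}-Q_{j,0}). \tag{14}$$

Let $v_j$ be the variance of $g_j(Z_j)$ at a fixed state of block $j$, averaged over $\pi_u$. When all states are fixed, independence gives

$$\sum_j\operatorname{Var}E[\tilde V|Z_j]\le\operatorname{Var}\tilde V.$$

Averaging over the states and using convexity of the variance, we get $\sum_jv_j\le18v$.

In every state, the list is empty with probability $e^{-\lambda}$. The Cauchy–Schwarz inequality gives $(Eg_j)^2\le(1-e^{-\lambda})Eg_j^2$ in that state. Therefore

$$\int g_j^2\,dQ_{j,u}\le e^\lambda v_j. \tag{15}$$

By property 1, the inputs in a list have the same law for all $u$. Given inputs $x_1,\dots,x_N$, the outputs $y_1,\dots,y_N$ have probability $2^{-N}\Lambda_u$, where

$$\Lambda_u=E_u\Big[\prod_{i=1}^N(1+y_im(x_i))\,\Big|\,x_1,\dots,x_N\Big]\ge2^{-N}.$$

Terms of odd degree in the product have mean zero by symmetry. Hence $|\Lambda_u-1|\le2^{N-1}\delta$, and $(\Lambda_1-\Lambda_0)^2/\Lambda_u\le8^N\delta^2$. For $N\le L$, the difference vanishes by property 2. Consequently,

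$$\int\frac{(dQ_{j,1}-dQ_{j,0})^2}{dQ_{j,u}}\le\delta^2e^{-\lambda}\sum_{N>L}\frac{(8\lambda)^N}{N!}=\delta^2e^{-\lambda}S. \tag{16}$$

Combining (14)–(16) by the Cauchy–Schwarz inequality gives

$$|\Psi'(u)|\le\delta\sqrt S\sum_j\sqrt{v_j}\le\delta\sqrt{18KvS}.$$

Together with (13), this proves (12). □

### 5.2 A Stick-Breaking Construction

We now construct priors with $\Delta\ge1/8$ on only $2L^2+1$ points. The reweighting of a signed measure by $1/x$ follows Wu and Yang [25]. Independent masses would sum to one only approximately, and an estimator with a large variance could exploit the error. We avoid this by stick-breaking, the device known from [22].

**Theorem 4** *In settings (A) and (B), for $e/M\le v\le\infty$,*

$$B_M(v)\ge c\,\big(M\min\{M,\log(Mv)\}\big)^{-\theta}.$$

*Proof* Let $L=\min\{M,\lceil\log(Mv)\rceil+14\}$ and $\tau=1/(4L^2)$.

Markov's inequality [2] states that $\|q'\|_\infty\le2L^2\|q\|_\infty$ on $[0,1]$ for every polynomial $q$ of degree at most $L$. Every point of $[0,1]$ is within $\tau$ of the grid $\mathcal G=\{\tau,2\tau,\dots,1\}$. Hence

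$$\|q\|_\infty\le\max_{\mathcal G}|q|+\tfrac12\|q\|_\infty,$$

and so $|q(0)|\le2\max_{\mathcal G}|q|$. By the Hahn–Banach theorem, there are real numbers $(\nu_x)_{x\in\mathcal G}$ with

$$\sum_x|\nu_x|\le2,\qquad\sum_x\nu_xq(x)=q(0)\quad(\deg q\le L). \tag{17}$$

Let a random variable $p$ equal $x\in\mathcal G$ with probability $\tau|\nu_x|/(2x)$, and equal zero with the remaining probability. Put $\nu_0=0$, $s_1(p)=I(\nu_p>0)$ and $s_0(p)=I(\nu_p<0)$. Then $Ep\le\tau$. Applying (17) to $q(x)/x$ gives

$$E[(s_1(p)-s_0(p))q(p)]=\frac\tau2q'(0)\qquad(q(0)=0,\ \deg q\le L). \tag{18}$$

A block consists of $R+1$ points, where $R=2L^2$. Take independent copies $p_1,\dots,p_R$ of $p$. Give point $j\le R$ the mass

$$p_j\prod_{i<j}(1-p_i),$$

and give the last point the remaining mass. Under $\pi_u$, $u\in\{0,1\}$, the value of $m$ at point $j\le R$ is $\pm s_u(p_j)\sqrt\delta$, with independent fair signs. At the last point, $m=0$. Property 1 is immediate.

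To check property 2, consider an ordered sample of size $N\le L$ with $a_j$ observations at point $j$. Its probability under $\pi_u$ is

$$2^{-N}\prod_{j=1}^RE\big[p^{a_j}(1-p)^{a_{j+1}+\dots+a_{R+1}}(1+s_u(p)h_j)\big].$$

Here

$$1+h_j=\tfrac12\prod(1+y_i\sqrt\delta)+\tfrac12\prod(1-y_i\sqrt\delta),$$

with products over the observations at point $j$. If $a_j\le1$, then $h_j=0$. If $a_j\ge2$, the polynomial $p^{a_j}(1-p)^{a_{j+1}+\dots+a_{R+1}}$ has a multiple zero at the origin, so (18) shows that the factor does not depend on $u$. Property 2 follows.

For property 3, take $q(x)=x$ in (18). Since $R\tau=1/2$,

$$\Delta=\frac\tau2\sum_{j=1}^R(1-Ep)^{j-1}\ge\frac{\tau R}2(1-R\tau)=\frac18.$$

Take $K=\lceil128M/L\rceil$ blocks. They contain at most $CML$ points in all, so (I) allows $\delta\ge c(ML)^{-\theta}$. If $L=M$, the last claim of Lemma 2 finishes the proof.

Otherwise, $16M/K\le L/8$ gives $S\le\sum_{N>L}(e/8)^N\le e^{-L}$. Since $K\le128M$,

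$$\sqrt{18KvS}\le48\sqrt{Mv}\,e^{-L/2}\le48e^{-7}<1/16.$$

Lemma 2 now yields $\eta\ge\delta/32\ge c(ML)^{-\theta}$. □

On the cube, atoms are not essential. The bumps in (I) can be chosen constant near their centers, and each atom can then be replaced by the uniform law on a small cube. Theorem 4 thus remains valid when the input is required to have a density.

## 6 Inputs with a Bounded Density

The priors above produce very uneven input distributions. Bounds on the density make bias reduction cheaper, but a gain by a power of $M$ still costs a superpolynomial variance.

Let $B_M^*(v)$ be defined as in (1), in setting (B), over the laws whose input density lies in $[1/2,2]$. The balance in the following lower bound is of the kind that produces the factor $e^{-C\sqrt{\log M}}$ in [1]. The upper bound uses a geometric series for an inverse density, as do higher order influence functions [20].

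**Theorem 5** *Let $\gamma\le1$ and $2\gamma<n$. There is a constant $v_0\ge e$ such that, for $v_0/M\le v\le\infty$,*

$$cM^{-\theta}e^{-C\ell^*}\le B_M^*(v)\le CM^{-\theta}e^{-c\ell^*},\qquad\ell^*=\min\{M,\sqrt{\log(Mv)}\}.$$

*Proof* **Lower bound.** Let $L=\min\{M,\lceil C_1\sqrt{\log(Mv)}\rceil\}$, where $C_1\ge3$ is a large constant. Divide the cube into $K$ congruent cubes, with $Me^L\le K\le2^nMe^L$, and use them as blocks.

Let $\nu_x$ be the Lagrange weights for extrapolation to zero from $L+1$ equally spaced nodes spanning $[1/4,3/4]$. Then

$$\sum_x|\nu_x|\le\sum_{i=0}^L\frac{(3L/2)^L}{i!(L-i)!}\le9^L.$$

Let $p=x$ with probability $|\nu_x|/(xZ)$, where the normalizing constant satisfies $Z\le4\cdot9^L$. Identity (18) holds with $1/Z$ in place of $\tau/2$.

Spread the masses $p$ and $1-p$ uniformly over the two halves of a block. The input density then lies in $[1/2,3/2]$. Under $\pi_u$, let $m=\pm s_u(p)\sqrt\delta\,\psi$ with a fair sign. Here $\psi$ is a fixed nonzero smooth bump with values in $[0,1]$, rescaled to the first half, and $\delta=cK^{-\theta}$.

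The calculation in Theorem 4, with one stick, verifies properties 1–3 with $\Delta\ge c9^{-L}$. If $L<M$, then $S\le(16e^{-L})^{L+1}$, and for large enough $C_1$,

$$18KvS\le CMv\,16^Le^{-L^2}\le\Delta^2/4.$$

Whether $L<M$ or $L=M$, Lemma 2 gives $\eta\ge\delta\Delta/4\ge cM^{-\theta}e^{-CL}$.

**Upper bound.** The Hilbert curve maps $[0,1]$ onto the cube, is $1/n$-Hölder, preserves Lebesgue measure and is one-to-one outside a null set (see [12]). Traverse it forward and then backward to obtain a closed curve, parametrized by a circle of length one. Choose one of the two preimages $T_i$ of $X_i$ by a fair coin. The density of $T_i$ lies in $[1/2,2]$.

Let $1\le k\le(M-4)/2$ and $R=4^k$. For each $i$, consider the arc from $T_i$ to its $(2k+3)$-th successor, and let $H_i$ be its length. These arcs cover the circle $2k+3$ times, so $EH_i=(2k+3)/M$. Call the initial part of the arc, of length $H_i/R$, its *near part*.

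Given observation $i$ and the arc, the $2k+2$ observations inside it, taken in random order, are iid from the law restricted to the arc. Split them into two groups of size $k+1$. In a group $(T'_j,Y'_j)_{j=0}^k$, put

$$z_0=Y'_0,\qquad z_j=z_{j-1}+\frac R4\,I(T'_j\text{ is in the near part})\,(Y'_j-z_{j-1}).$$

Let $\hat m_{i,1}$ and $\hat m_{i,2}$ be the final values in the two groups. Following the product form of [16], let $\hat V$ be

$$\frac1M\sum_{i=1}^M(Y_i-\hat m_{i,1})(Y_i-\hat m_{i,2}),$$

averaged over the random orders.

The conditional probability of the near part lies in $[1/(4R),4/R]$. Each step therefore multiplies the difference between $Ez_j$ and the mean of $m$ on the near part by a number in $[0,15/16]$. The common conditional mean $\bar m_i$ of the two predictions thus satisfies

$$|\bar m_i-m(X_i)|\le CH_i^{\gamma/n}\big(R^{-\gamma/n}+(15/16)^k\big).$$

By conditional independence and Jensen's inequality,

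$$0\le E\hat V-V=E[(\bar m_1-m(X_1))^2]\le CM^{-\theta}e^{-ck}.$$

Finally, $|z_k|\le R^k$, and replacing one observation changes at most $2(2k+4)$ terms of $\hat V$. The Efron–Stein inequality gives $\operatorname{Var}\hat V\le e^{Ck^2}/M$. Taking the largest admissible $k$ with $e^{Ck^2}\le Mv$ proves the claim. □

*Example 2* Let $\gamma=1$ and $n\ge3$, and require a worst-case bias of at most $M^{-3/n}$ on the cube. Over all input distributions, the least worst-case variance is $\exp(\Theta(\sqrt M))$. Over input densities between $1/2$ and $2$, it is $\exp(\Theta(\log^2M))$.

## 7 Conclusion

We have determined the least bias of a residual variance estimator at every variance level above a constant multiple of $1/M$, for iid samples with bounded outputs and Hölder order $\gamma<n/2$. The bias bound of [16] cannot be improved in order while the variance stays $O(1/M)$. It can be improved by a power of $\log M$ at a polynomial cost in variance, and this lowers the total risk when $n>4\gamma$. At an exponential cost, the bound can be squared, and no estimator goes further.

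Some questions remain. We have not treated $\gamma\ge n/2$, and for bounded densities the upper bound is proven only for $\gamma\le1$. The constants in the exponents of the variance are also not sharp, so the practical value of a small amount of extrapolation has yet to be examined.
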